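\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\C}{\mathcal C}
\newcommand{\Err}{\mathcal E}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tail}{\mathrm{tail}}
\newcommand{\eps}{\varepsilon}

\title{Compression-aware Training Can Match Retraining at Every Sparsity:\\ Optimal Overheads for Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compression-aware training asks for one model that can be pruned by magnitude to any size and used without retraining. For convex losses, we determine what this costs in comparison with training a separate model for each size. We give an algorithm that follows a single regularization path using Frank-Wolfe and returns an over-parameterized model whose $O(\kappa s)$ largest terms match the loss of the best $s$-sparse model, to any desired accuracy and for all $s$ simultaneously. Here $\kappa$ is a restricted condition number, and sparsity may count weights, filters or rank. To our knowledge, an overhead of $O(\kappa)$ was previously known only for one sparsity level at a time. We prove that it is optimal for weights regardless of computing power, whereas for filters and low-rank factorizations the optimal overhead is $\Theta(\sqrt\kappa)$. Over-parameterization is necessary: if an ordinary parameter tensor is pruned, then no finite overhead suffices, whichever optimizer or constraint produced it.
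\end{abstract}

\section{Introduction}\label{sec:intro}

A trained network often has to be deployed at several sizes. One can train a sparse model for each size, or prune a dense model and retrain it \citep{Han2015}. In both cases, each new size costs another round of optimization. \emph{Compression-aware} training tries to remove this cost: a single model is trained, and compressing it means deleting its smallest components.

\citet{Zimmer2022} pursue this goal by running Stochastic Frank-Wolfe over $k$-support norm balls, which lets them treat weights, filters and singular values in one framework. Their evidence for robustness to pruning is experimental, and their theorem concerns stationarity of the unpruned iterates. They also observe that ordinary training catches up once retraining is permitted. This leaves a basic question about the paradigm open. \emph{Can one model, pruned by magnitude and never retrained, compete with the best separately trained model at every sparsity? If so, how many more parameters must it keep?}

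We answer both questions, up to absolute constants, for convex losses. These include two-layer networks whose neurons come from an arbitrarily large pool, and the layerwise reconstruction losses used to compress large models \citep{Frantar2023}. The difficulty is that a good sparse model adjusts its parameters to compensate for the missing ones, whereas pruning cannot change a surviving parameter. We overcome it by letting the same direction occur in several terms, so that small terms undo the compensation built into large ones. The terms must then be arranged so that \emph{every} truncation by magnitude has low loss.

\paragraph{Contributions.} Let $\kappa$ denote the condition number of the loss.
\begin{enumerate}
\item We give an algorithm that is told neither a target sparsity nor $\kappa$, and whose output, pruned to any $m\ge C\kappa s$ terms, is as good as the best $s$-sparse model up to the chosen accuracy (Theorem~\ref{thm:main}). It needs smoothness only along single atoms and curvature only along sparse directions. Without any curvature, the same model competes with all $k$-support norm balls at the rate $O(1/m)$.
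\item We show that the overhead $\Theta(\kappa)$ is optimal for unstructured pruning, with no complexity assumption (Theorem~\ref{thm:weights}).
\item We show that structured pruning is cheaper. For filters and for rank, the optimal overhead is $\Theta(\sqrt\kappa)$ (Theorem~\ref{thm:structured}). If the excess loss may grow by a factor $\rho\ge2$, it is $\Theta(1+\sqrt{\kappa/\rho})$ for all three structures (Theorem~\ref{thm:approx}).
\item We show that without redundant terms no finite overhead exists, even if the excess loss may grow by a factor $\kappa/4$ (Proposition~\ref{prop:plain}).
\end{enumerate}

\paragraph{Related Work.}
Frank-Wolfe training for sparsity was developed by \citet{Pokutta2020}, \citet{Lu2022} and \citet{Zimmer2022}. Other ways to train once for many sizes include slimmable networks \citep{Yu2019} and CrAM \citep{Peste2023}. Nested models are known to be optimal at every rank for Frobenius-type objectives, where the Eckart--Young theorem makes the optimal solutions themselves nested \citep{Rippel2014,Zaccone2026}. For general losses they are not nested.

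For a \emph{single} sparsity $s$, greedy methods match the best $s$-sparse loss up to $\eps$ with $O(\kappa s\log(1/\eps))$ non-zeros \citep{SSZ2010}, and hard thresholding does so with $O(\kappa^2s)$ \citep{Jain2014}. \citet{Liu2020} and \citet{AS2021,AS2022} reach $O(\kappa s)$; these are the closest earlier guarantees. \citet{Lin2026} rule out $O(\kappa^{1-\gamma}s)$ in polynomial time under a version of the Small-Set Expansion Hypothesis. Theorem~\ref{thm:main} attains $O(\kappa s)$ for all $s$ at once, with one fixed set of weights.

Models whose earlier terms are never changed are known in approximation theory as greedy expansions. \citet{Temlyakov2012} proves rates below $m^{-1/3}$ for them in smooth convex optimization, and \citet{Klusowski2023} show that matching pursuit is polynomially suboptimal. The Stagewise Lasso \citep{Zhao2007} follows a regularization path by forward and backward steps of fixed size. These works do not compare with the best $s$-sparse model of the given instance.

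We use several known ideas: the sparsification of Maurey and Jones \citep{Pisier1981,Jones1992}, its use to transfer restricted curvature \citep{Oliveira2016}, the basic inequality for the Lasso \citep{Bickel2009}, geometric homotopy \citep{Xiao2013}, dithered rounding \citep{Gray1993}, and symmetrization of empirical processes.

\paragraph{Outline.}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:method} explains why redundancy is needed and describes the algorithm. Section~\ref{sec:results} states the guarantees and the matching lower bounds, and Section~\ref{sec:discussion} discusses their scope. The proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

Let $\X$ be the space of real block-diagonal matrices with given rectangular block sizes, equipped with the Frobenius inner product. Let $d$ be the largest rank in $\X$. The singular values of $x\in\X$, padded with zeros, are $\sigma_1(x)\ge\sigma_2(x)\ge\cdots$. We write $\norm{x}_p$ for their $\ell_p$-norm, $\norm{x}_0$ for the rank, and
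\[
\tail_s(x)=\sum_{i>s}\sigma_i(x).
\]
An \emph{atom} is an element of rank one and norm one. The blockwise singular value decomposition (SVD) writes $x=\sum_i\sigma_i(x)a_i$ with orthonormal atoms $a_i$.

If all blocks are $1\times1$, then $\norm{x}_0$ counts weights. If the blocks are rows, it counts filters. If they are whole layers, it is the total rank. Accordingly,
$\C_k(\tau)=\mathrm{conv}\{x:\norm{x}_0\le k,\ \norm{x}_2\le\tau\}$
is the ordinary, group or spectral $k$-support norm ball.

\paragraph{Models and pruning.}
A \emph{model} is a finite list $\theta=(c_1a_1,\dots,c_na_n)$ of \emph{terms}, with atoms $a_i$ and magnitudes $c_1\ge\dots\ge c_n>0$. Pruning it to its $m$ largest terms gives the parameter
\[
P_m\theta=\sum_{i\le\min\{m,n\}}c_ia_i,\qquad \norm{P_m\theta}_0\le m .
\]
Ties are broken by position, and an arbitrarily small perturbation removes them. The model is \emph{plain} if the list is an SVD of its sum. In that case $P_m$ is the usual global weight pruning, filter pruning or SVD truncation.

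General models are also standard architectures. If $x\in\R^d$ holds the output weights of a pool of $d$ neurons, then $\theta$ is a two-layer network of width $n$ in which a neuron may occur repeatedly, and $P_m$ keeps the neurons with the largest output weights. If $a_i=u_iv_i^T$, then $\theta$ is a factorized layer $UV^T$ with columns $\sqrt{c_i}\,u_i$ and $\sqrt{c_i}\,v_i$, and $P_m$ keeps the inner channels of largest norm.

\paragraph{Losses and the retrained frontier.}
The loss $L:\X\to\R$ is convex, differentiable and bounded below. The best loss that any training or retraining procedure can reach at sparsity $s$ is
$\OPT_s=\inf\{L(y):\norm{y}_0\le s\}$.
Let $D(z,x)=L(z)-L(x)-\ip{\nabla L(x)}{z-x}$. We assume that $L$ is \emph{$\beta$-smooth along atoms} for some $\beta>0$, that is,
\[
D(x+ca,x)\le\beta c^2/2\qquad\text{for all }x\in\X,\ c\in\R\text{ and atoms }a.
\]
Let $\mu_m\ge0$ be the largest number such that $D(x+\Delta,x)\ge\mu_m\norm{\Delta}_2^2/2$ for all $x$ and all $\norm{\Delta}_0\le m$. The restricted condition number is $\kappa_m=\beta/\mu_m\in[1,\infty]$. We use the convention $\infty\cdot0=0$.

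For worst-case statements, call $L$ \emph{$\kappa$-conditioned} if it is $M$-smooth and $(M/\kappa)$-strongly convex in $\norm{\cdot}_2$ for some $M>0$. Taking $\beta=M$ then gives $\kappa_m\le\kappa$ for all $m$. Let $L^\star=\min L$ and $\Lambda,\rho,s_0\ge1$. A model is \emph{$(\Lambda,\rho)$-competitive from $s_0$ on} if
\begin{equation}\label{eq:competitive}
L(P_m\theta)-L^\star\le\rho\,(\OPT_s-L^\star)\qquad\text{for all integers }s\ge s_0,\ m\ge\Lambda s .
\end{equation}
We call $\Lambda$ the \emph{overhead}. The threshold $s_0$ may depend on $\kappa$ and $\rho$, but not on the dimension or the particular loss.

\section{Methodology: Compression-aware Training with Redundant Terms}\label{sec:method}

\subsection{A feasible region does not suffice}

Consider $L(x)=\frac12(\sum_ix_i-1)^2+\frac12\norm{x}_2^2$ on $\R^d$. Here $\kappa_m\le2$, and $\OPT_s=1/(2s+2)$ for $s\le d$. By symmetry, the minimizer over any ball $\C_k(\tau)$ has equal coordinates, and their sum lies in $[0,1]$. Pruning it to $m\le d$ weights leaves a loss of at least $\frac12(1-m/d)^2$, for every $k$ and $\tau$. In the worst case, no other choice of constraint or optimizer can close the gap to retraining.

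\begin{proposition}[Plain models]\label{prop:plain}
Let $\rho<(\kappa+1)^2/(4\kappa)$ and let $\Lambda,s_0$ be arbitrary. If $d$ is large enough, there is a $\kappa$-conditioned quadratic on $\X$ for which no plain model is $(\Lambda,\rho)$-competitive from $s_0$ on.
\end{proposition}

The reason is the compensation effect familiar from \citet{Hassibi1992}. We therefore turn to general models. In the rest of this section we assume $\beta=1$, which is achieved by dividing $L$ and the accuracy $\eps$ by $\beta$.

\subsection{Moving between parameters with shrinking terms}

The first tool is the Maurey--Jones lemma, which replaces the tail of a parameter by $q$ Frank-Wolfe vertices.

\begin{lemma}[Sparsification]\label{lem:sparsify}
Let $f$ be convex, differentiable and $1$-smooth along atoms. Given $z\in\X$ and integers $s\ge0$, $q\ge1$, one can find with $q$ gradient evaluations a point $v$ such that
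\[
\norm{v}_0\le s+q,\quad \norm{v-z}_1\le2\,\tail_s(z),\quad \norm{v}_2^2\ge\sum_{i\le s}\sigma_i(z)^2,\quad f(v)\le f(z)+\frac{2\,\tail_s(z)^2}{q}.
\]
\end{lemma}

The second tool leads from a parameter $w$ to another parameter $w'$ by terms that are sorted by magnitude, keeping the loss low after every term. Randomized rounding does this approximately with terms of equal size. It is harder to arrive exactly, because sorting the rounding errors by magnitude destroys their cancellation. We write each rounding error as the difference of two terms whose magnitudes have the same distribution. These corrections then have mean zero at every pruning threshold.

\begin{lemma}[Bridges]\label{lem:bridge}
Let $w,w'\in\X$ and $\delta>0$. Put $g=\max\{\norm{\nabla L(w)}_\infty,\norm{\nabla L(w')}_\infty\}$ and
\[
r=\norm{w'-w}_0,\qquad n=3r+\norm{w'-w}_1/\delta,\qquad \Err=100\,g\delta\sqrt n+1500\,n\delta^2 .
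\]
There are lists of the following two kinds. Each has at most $n$ terms of non-increasing magnitude, and each of its partial sums $S$ satisfies $L(w+S)\le\max\{L(w),L(w')\}+\Err$.
\begin{enumerate}
\item An \emph{exact bridge} has magnitudes in $[\delta,2\delta]$ and sum $w'-w$.
\item A \emph{rough bridge} has all magnitudes equal to $\delta$ and sum $w''-w$, where $\norm{w''-w'}_1\le r\delta$ and $L(w'')\le L(w')+\Err$.
\end{enumerate}
Either kind is produced by an explicit random construction with probability at least $1/2$.
\end{lemma}

The conclusions can be checked by evaluating $L$, so we resample until they hold.

\subsection{Turning a regularization path into one model}

Let $\lambda_0=\norm{\nabla L(0)}_\infty$. If $\lambda_0\le\eps$, we return the empty model. Otherwise put $\lambda_t=2^{-t}\lambda_0$, and let $T\ge1$ be the first index with $\lambda_T\le\eps$. Starting from $x_0=0$, we compute points with
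\begin{equation}\label{eq:path}
F_t(x_t)\le\min F_t+\lambda_t^2,\qquad\text{where }F_t(x)=L(x)+\lambda_t\norm{x}_1 .
\end{equation}
This is the penalized form of training over $\C_1(\tau)$ with a growing radius.

Following every segment of this path could cost an extra factor $T$ in the number of terms. We therefore stop only when the path has become more complex. For $0\le t<T$, cut $[x_t,x_{t+1}]$ into the least positive number of equal pieces of $\norm{\cdot}_1$-length at most $\lambda_t$. The right endpoints of the pieces are the \emph{checkpoints} with \emph{level} $\lambda_t$ and \emph{anchor} $x_t$. We order all checkpoints along the path. For an integer $N\ge1$, such a checkpoint $z$ is \emph{$N$-active} if
\[
\max\{\norm{z-x_t}_1,\ \tail_N(z)\}\ge N\lambda_t .
\]
An $N$-active checkpoint beats every model of sparsity at most a small multiple of $N/\kappa$, by a margin of order $N\lambda_t^2$ (Lemma~\ref{lem:margin}). This margin pays for a bridge of $O(N)$ terms to the first $8N$-active checkpoint, however many levels lie in between. Algorithm~\ref{alg:main} carries this out, with the absolute constant $\eta=10^{-14}$.

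\begin{algorithm}[ht]
\caption{Compression-aware training along one path}\label{alg:main}
\begin{algorithmic}[1]
\STATE Compute $x_0,\dots,x_T$ satisfying \eqref{eq:path}. Put $N_j=8^j$ for $j\ge0$.
\STATE Let $J$ be the first index for which no checkpoint is $N_J$-active. For $j<J$, let $z_j$ be the first $N_j$-active checkpoint. Let $z_J=x_T$ be the last checkpoint.
\STATE For $j\le J$, let $\nu_j$ be the level of $z_j$ and put $\delta_j=\eta\nu_j$. Obtain $v_j$ from $z_j$ by Lemma~\ref{lem:sparsify} with $f=L$, $s=N_j$ and $q=4608N_j$.
\STATE Initialize $\theta$ with the terms $(\sigma_i+\delta_0)a_i$ and $-\delta_0a_i$ for each non-zero SVD term $\sigma_ia_i$ of $v_0$, sorted by magnitude.
\FOR{$j=0$ \textbf{to} $J-1$}
\STATE Let $w_j$ be the sum of the terms in $\theta$.
\IF{$\nu_{j+1}<\nu_j$ or $j+1=J$}
\STATE append an exact bridge from $w_j$ to $v_{j+1}$ with $\delta=\delta_j/2$
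\ELSE
\STATE append a rough bridge from $w_j$ to $v_{j+1}$ with $\delta=\delta_j$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}\label{sec:results}

\subsection{Compression awareness: One Run for All Sparsities}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $L$ be convex, differentiable, bounded below and $\beta$-smooth along atoms, and let $\eps>0$. Algorithm~\ref{alg:main} returns a model $\theta$ such that, simultaneously for all $y\in\X$ and all integers $s\ge0$ and $m\ge C(1+\kappa_ms)$,
\begin{equation}\label{eq:main}
L(P_m\theta)\le L(y)+\frac{C\beta\,\tail_s(y)^2}{m}+\eps\norm{y}_1+\frac{\eps^2}{\beta}.
\end{equation}
If $\kappa_d<\infty$, then $\theta$ has at most $C(1+\kappa_dd)$ terms.
\end{theorem}

For an $s$-sparse $y$, the tail vanishes and only the optimization error remains. Thus the pruned model matches the retrained frontier with an overhead that depends neither on $\eps$ nor on the dimension. Taking $s=0$ instead requires no curvature. Since $\norm{y}_1\le\sqrt k\tau$ on $\C_k(\tau)$, we get for all $k$, $\tau$ and $m\ge C$
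\[
L(P_m\theta)\le\min_{\C_k(\tau)}L+\frac{C\beta k\tau^2}{m}+\eps\sqrt k\tau+\frac{\eps^2}{\beta}.
\]

Only the running time is random. If the minimizers of the $F_t$ lie in a known ball $\C_1(\tau)$, the path takes $O(T+\beta^2\tau^2/\eps^2)$ Frank-Wolfe steps. Apart from the additive $T$, this is the order of the bound for the last problem alone. Appendix~\ref{app:main} gives the details.

\subsection{Compression awareness: Unstructured Pruning}

\begin{theorem}\label{thm:weights}
\begin{enumerate}
\item Every $\kappa$-conditioned loss on any $\X$ has a model that is $(2C\kappa,1)$-competitive from $1$ on.
\item Let $1\le\Lambda<\kappa/1024$ and let $s_0$ be arbitrary. For large $d$, there is a $\kappa$-conditioned quadratic on $\X=\R^d$, with $1\times1$ blocks, for which no model is $(\Lambda,1)$-competitive from $s_0$ on.
\end{enumerate}
\end{theorem}

For a single sparsity, the factor $\kappa$ is only a computational barrier, since exhaustive search has no overhead. For compression-aware training it persists with unlimited computation. The lower bound rests on an integrality property: a sum of signed coordinate vectors is an integer vector. This forces the magnitudes to become small before the model has made much progress.

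\subsection{Compression awareness: Filter Pruning and Low-Rank Decomposition}

Filters and rank-one matrices can be rotated continuously, so the integrality obstruction disappears.

\begin{theorem}\label{thm:structured}
Suppose that every block of $\X$ has at least two entries. Then every $\kappa$-conditioned loss has a model that is $(400\sqrt\kappa,1)$-competitive from $\sqrt\kappa$ on. An overhead $1\le\Lambda<\sqrt\kappa/6$ is impossible in the worst case, for any $s_0$ and all large $d$.
\end{theorem}

The upper bound is an existence statement, since its construction uses optimal sparse solutions.

\subsection{The impact of tolerating a larger loss}

\begin{theorem}\label{thm:approx}
Let $\X$ be arbitrary.
\begin{enumerate}
\item For $\rho\ge2$, every $\kappa$-conditioned loss has a model that is $(32\max\{1,7\sqrt{\kappa/\rho}\},\rho)$-competitive from $1$ on.
\item Let $\rho\ge1$, $1\le\Lambda<\frac16\sqrt{\kappa/\rho}$ and $d\ge2\lceil\Lambda s_0\rceil$. There is a $\kappa$-conditioned quadratic for which no model is $(\Lambda,\rho)$-competitive from $s_0$ on, even if the terms need not be sorted by magnitude.
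\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering
\caption{The optimal worst-case overhead for $\kappa$-conditioned losses.}
\medskip
\begin{tabular}{lcc}
\toprule
& Same loss, $\rho=1$ & Excess loss ratio $\rho\ge2$\\
\midrule
Weights & $\Theta(\kappa)$ & $\Theta(1+\sqrt{\kappa/\rho})$\\
Filters or rank & $\Theta(\sqrt\kappa)$ & $\Theta(1+\sqrt{\kappa/\rho})$\\
\midrule
Plain models only & \multicolumn{2}{c}{infinite whenever $\rho<(\kappa+1)^2/(4\kappa)$}\\
\bottomrule
\end{tabular}
\end{table}

The upper bound follows from a geometric statement in which no loss appears.

\begin{proposition}[Tracking]\label{prop:track}
Let $w_0=0,w_1,\dots,w_J\in\X$ satisfy $\norm{w_j}_0\le4^j$ and $\norm{w_{j+1}-w_j}_2\le b_j$, where $b_0\ge\dots\ge b_{J-1}>0$. For every $R\ge1$, there are indices $0=m_0\le\dots\le m_J$ with $m_j\le8R\,4^j$ and a model $\theta$ with $m_J$ terms such that $P_{m_j}\theta=w_j$ and
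\[
\mathrm{dist}_2\bigl(P_m\theta,[w_j,w_{j+1}]\bigr)\le b_j/R\qquad\text{for }m_j\le m\le m_{j+1}.
\]
\end{proposition}

This also applies to deep networks. For any $G$-Lipschitz loss, convex or not, $L(P_m\theta)$ exceeds the largest loss on $[w_j,w_{j+1}]$ by at most $Gb_j/R$. Retrained models that are joined by segments of low loss can therefore be merged into one compression-aware model. \citet{Paul2023} observe such connectivity experimentally between consecutive rounds of iterative magnitude pruning.

\section{Discussion and Outlook}\label{sec:discussion}

For convex losses, one magnitude-pruned model can match the whole retrained frontier. The overhead has the same order as that of the best efficient algorithms for a single sparsity. The essential resource is redundancy in the parameterization, and structured pruning can exploit it better than unstructured pruning.

Our results have three limitations. Except for Proposition~\ref{prop:track}, they assume convexity, and they do not settle end-to-end training of deep networks. The constant in Theorem~\ref{thm:main} is very large and has not been optimized, so we make no claim about the practical performance of Algorithm~\ref{alg:main}. Finally, for weights we have not determined how the overhead falls from $\kappa$ to $\sqrt\kappa$ as $\rho$ grows from $1$ to $2$.

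\appendix
\section{Appendix}

\subsection{Technical details}

Up to and including Appendix~\ref{app:main}, we assume $\beta=1$. We use the inequality of \citet{Mirsky1960},
\begin{equation}\label{eq:mirsky}
\sum_i|\sigma_i(x)-\sigma_i(y)|\le\norm{x-y}_1 .
\end{equation}
In particular, $\tail_s$ is $1$-Lipschitz for $\norm{\cdot}_1$. Every convex differentiable function that is $1$-smooth along atoms also satisfies
\begin{equation}\label{eq:smooth}
D(x+\Delta,x)\le\tfrac12\norm{\Delta}_1^2,\qquad \norm{\nabla L(z)-\nabla L(x)}_\infty^2\le2D(z,x).
\end{equation}
For the first inequality, write $x+\Delta$ as a convex combination of the points $x+\norm{\Delta}_1a_i$, where the $a_i$ are the SVD atoms of $\Delta$. For the second, note that $\phi=D(\cdot,x)$ is non-negative and $1$-smooth along atoms. A step from $z$ along the best atom decreases it by at least $\norm{\nabla\phi(z)}_\infty^2/2$.

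\subsection{Proofs of the sparsification and bridge constructions}

\begin{proof}[Proof of Lemma~\ref{lem:sparsify}]
Let $b=\tail_s(z)$. If $b=0$, take $v=z$. Otherwise write the tail of $z$ as $b\bar a$, where $\bar a$ is a convex combination of the SVD atoms $a_i$ with $i>s$. Start at $z$, and $q$ times add $(b/q)(a-\bar a)$, where $a$ minimizes the inner product with the current gradient of $f$ among these atoms. The first-order change is non-positive. By \eqref{eq:smooth}, each step raises $f$ by at most $2b^2/q^2$. At the end, the first $s$ SVD terms are unchanged and the tail has been replaced by $b$ times an average of $q$ tail atoms. All four claims follow.
\end{proof}

\begin{lemma}\label{lem:maximal}
Let $a_1,\dots,a_p$ be atoms, where $p\le n$. Let $(\zeta_i,\xi_i)$ be independent pairs of real random variables with $|\xi_i|\le b$. Put $Y_i(u)=\xi_i\mathbf 1\{\zeta_i\le u\}a_i$ and $Z(u)=\sum_i(Y_i(u)-\E Y_i(u))$. If $\norm{\nabla L(w)}_\infty\le g$, then
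\[
\E\sup_{u\in\R}L(w+Z(u))\le L(w)+4gb\sqrt n+10nb^2 .
\]
\end{lemma}

\begin{proof}
Let $Y_i'$ be independent copies of the $Y_i$, and let $\epsilon_i$ be independent uniform signs. Jensen's inequality, symmetry and convexity give
\[
\E\sup_uL(w+Z(u))\le\E\sup_uL\Bigl(w+\sum_i\epsilon_i(Y_i(u)-Y_i'(u))\Bigr)\le\E\sup_uL\Bigl(w+2\sum_i\epsilon_iY_i(u)\Bigr).
\]
Condition on the pairs and relabel them so that the $\zeta_i$ are non-decreasing. It suffices to bound $\E\max_{0\le k\le p}L(w+S_k)$, where $S_k=2\sum_{i\le k}\epsilon_i\xi_ia_i$.

Put $V=4nb^2$ and $\phi(S)=D(w+S,w)$, so that $L(w+S)=L(w)+\ip{\nabla L(w)}{S}+\phi(S)$. Doob's $L^2$ inequality gives $\E\max_k|\ip{\nabla L(w)}{S_k}|\le2g\sqrt V$. Smoothness along atoms gives
\[
\phi(S_k)\le W_k+V/2,\qquad\text{where }W_k=\sum_{i\le k}2\epsilon_i\xi_i\ip{\nabla\phi(S_{i-1})}{a_i}.
\]
Since $W_k$ is a martingale, $\E\phi(S_k)\le V/2$. By \eqref{eq:smooth},
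\[
\E W_p^2\le\sum_i4b^2\cdot2\,\E\phi(S_{i-1})\le V^2 .
\]
Doob's inequality now gives $\E\max_k\phi(S_k)\le2V+V/2$. Adding the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bridge}]
We may assume $w\ne w'$. Let $w'-w=\sum_{i\le r}\sigma_ia_i$ be an SVD, and write $\sigma_i=(k_i+\omega_i)\delta$ with an integer $k_i\ge0$ and $\omega_i\in[0,1)$. Draw independent $U_i$ uniformly from $[0,1)$. Put $B_i=\lfloor U_i+\omega_i\rfloor$ and $V_i=U_i+\omega_i-B_i$. Then $\E B_i=\omega_i$, the variable $V_i$ is also uniform on $[0,1)$, and
\begin{equation}\label{eq:dither}
\sigma_i=(k_i+B_i)\delta+(1+V_i)\delta-(1+U_i)\delta .
\end{equation}
We create three families of terms, each term with an arrival time.
\begin{enumerate}
\item For each $i$, take $k_i$ terms $\delta a_i$ and one term $B_i\delta a_i$, at independent uniform times in $[0,1]$.
\item For each $i$ with $\omega_i>0$, take the term $(1+V_i)\delta a_i$ at time $-V_i$.
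\item For each $i$ with $\omega_i>0$, take the term $-(1+U_i)\delta a_i$ at time $-U_i$.
\end{enumerate}
The exact bridge lists all non-zero terms in order of arrival. There are at most $n$ of them, and by \eqref{eq:dither} they sum to $w'-w$. A term arriving at time $u$ has magnitude $\delta\max\{1,1-u\}$, so the magnitudes are non-increasing and lie in $[\delta,2\delta]$. The times are almost surely distinct, so each partial sum is the sum of the terms that have arrived by some time $u$.

At every time, the means of the second and third families cancel. Thus the point reached at time $u\le1$ is
\[
(1-u_+)w+u_+w'+Z(u),\qquad Z=Z_1+Z_2+Z_3,
\]
where $u_+=\max\{u,0\}$ and $Z_l$ is the centered process of family $l$. By convexity, its loss is at most $\max\{L(w+Z(u)),L(w'+Z(u))\}$.

Each $3Z_l$ has the form in Lemma~\ref{lem:maximal} with $b=6\delta$. The three families are dependent, but convexity gives $L(x+Z)\le\frac13\sum_lL(x+3Z_l)$. Hence, for $x\in\{w,w'\}$,
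\[
\E\Bigl[\sup_uL(x+Z(u))-L(x)\Bigr]\le24g\delta\sqrt n+360n\delta^2\le\Err/4 .
\]
Both random variables are non-negative, since $Z(u)=0$ for $u\le-1$. By Markov's inequality applied to their sum, both are at most $\Err$ with probability at least $1/2$. This proves the claim for the exact bridge.

The rough bridge uses only the first family, and the same argument applies with $Z=Z_1$. Its endpoint is $w''=w'+Z_1(1)=w'+\delta\sum_i(B_i-\omega_i)a_i$. So $\norm{w''-w'}_1\le r\delta$, and $L(w'')\le L(w')+\Err$ on the same event.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

If $\lambda_0\le\eps$, convexity gives $L(0)\le L(y)+\eps\norm{y}_1$ and we are done. Assume $\lambda_0>\eps$. The point $x_0=0$ minimizes $F_0$, so \eqref{eq:path} holds for all $0\le t\le T$.

\subsubsection{The regularization path}

Suppose that $c=\norm{\nabla L(x_t)}_\infty-\lambda_t$ is positive. A step of size $c$ along the best atom lowers $F_t$ by at least $c^2/2$, so \eqref{eq:path} gives $c\le\sqrt2\lambda_t$. Therefore
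\begin{equation}\label{eq:grad}
\norm{\nabla L(x_t)}_\infty\le3\lambda_t .
\end{equation}
Next, add the inequality $F_t(x_t)\le F_t(x_{t+1})+\lambda_t^2$ to twice the inequality $F_{t+1}(x_{t+1})\le F_{t+1}(x_t)+\lambda_t^2/4$. The norms cancel and leave $L(x_{t+1})\le L(x_t)+\frac32\lambda_t^2$. Hence $\ell_t=L(x_t)+2\lambda_t^2$ is non-increasing.

For a checkpoint $z=(1-\alpha)x_t+\alpha x_{t+1}$, where $\alpha$ is the fraction of pieces traversed, define
\[
\ell(z)=(1-\alpha)\ell_t+\alpha\ell_{t+1}.
\]
Then $L(z)\le\ell(z)\le\ell_t$, and $\ell$ is non-increasing along the checkpoints.

\begin{lemma}[Margin]\label{lem:margin}
Let $y\in\X$, and let $s\ge0$ and $m,N\ge1$ be integers with $m\ge73\kappa_ms$ and $N\ge256(1+\kappa_ms)$. Every $N$-active checkpoint $z$ of level $\lambda$ satisfies
\[
\ell(z)+\frac{N\lambda^2}{16}\le L(y)+\frac{72\,\tail_s(y)^2}{N}.
\]
\end{lemma}

\begin{proof}
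Write $\kappa=\kappa_m$ and $\vartheta=\tail_s(y)$. We first show that for all $t$,
\begin{equation}\label{eq:basic}
\ell_t+\tfrac12\lambda_t\norm{x_t-y}_1\le L(y)+2\lambda_t\vartheta+(8\kappa s+4)\lambda_t^2 .
\end{equation}
Let $\Delta=x_t-y$, $A=\norm{\Delta}_1$ and $H=\sum_{i\le s}\sigma_i(\Delta)$. Let $p=(x_t+y)/2$ and
\[
\Gamma=L(x_t)+L(y)-2L(p)=D(x_t,p)+D(y,p)\ge0 .
\]
From $F_t(x_t)-\lambda_t^2\le F_t(p)\le\frac12(F_t(x_t)+F_t(y)-\Gamma)$ we get $F_t(x_t)+\Gamma\le F_t(y)+2\lambda_t^2$. Applying \eqref{eq:mirsky} to $y$ and $-\Delta$ and splitting the sum at $s$ gives
\[
\norm{x_t}_1\ge(\norm{y}_1-\vartheta-H)+(A-H-\vartheta).
\]
Together these yield
\[
L(x_t)+\tfrac12\lambda_tA\le L(y)+2\lambda_t\vartheta+2\lambda_t^2+\bigl[\,2\lambda_tH-\tfrac12\lambda_tA-\Gamma\,\bigr].
\]
If $H\le A/4$, the bracket is non-positive. Otherwise $s\ge1$ and $\tail_s(\Delta)<3H$. Apply Lemma~\ref{lem:sparsify} to $f=D(p+\cdot,p)$ at the two points $\pm\Delta/2$, with $q=m-s\ge72\kappa s$. The resulting points $v$ have rank at most $m$, so $f(v)\ge\norm{v}_2^2/(2\kappa)\ge H^2/(8\kappa s)$. Hence
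\[
\Gamma\ge\frac{H^2}{4\kappa s}-\frac{\tail_s(\Delta)^2}{q}\ge\frac{H^2}{8\kappa s}.
\]
The bracket is then at most $2\lambda_tH-H^2/(8\kappa s)\le8\kappa s\lambda_t^2$. This proves \eqref{eq:basic}.

Now let $z$ have anchor $x_t$ and level $\lambda=\lambda_t$. Taking a convex combination of \eqref{eq:basic} for $t$ and $t+1$, and separately using $\ell(z)\le\ell_t$, we obtain
\[
\ell(z)+\tfrac14\lambda\max\{\norm{z-y}_1,\norm{x_t-y}_1\}\le L(y)+2\lambda\vartheta+(8\kappa s+4)\lambda^2 .
\]
If $\norm{z-x_t}_1\ge N\lambda$, the maximum is at least $N\lambda/2$. If $\tail_N(z)\ge N\lambda$, it is at least $N\lambda-\vartheta$, by \eqref{eq:mirsky} and $N\ge s$. Since $8\kappa s+4\le N/32$, both cases give
\[
\ell(z)+\frac{N\lambda^2}{16}\le L(y)+3\lambda\vartheta-\frac{N\lambda^2}{32}\le L(y)+\frac{72\vartheta^2}{N}.\qedhere
\]
\end{proof}

\subsubsection{The selected checkpoints}

An $N_{j+1}$-active checkpoint is also $N_j$-active. So $z_0,\dots,z_J$ occur in this order along the path, possibly with repetitions, and $\nu_{j+1}$ either equals $\nu_j$ or is at most $\nu_j/2$.

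Let $x_t$ be the anchor of $z_j$. Let $z^-$ be the checkpoint before $z_j$, or $0$ if there is none. Then $\norm{z_j-z^-}_1\le\nu_j$. A preceding checkpoint is not $N_j$-active, has level at most $2\nu_j$, and either has anchor $x_t$ or equals $x_t$. Consequently
\begin{equation}\label{eq:stop}
\norm{z_j-x_t}_1\le2N_j\nu_j,\qquad\tail_{N_j}(z_j)\le3N_j\nu_j .
\end{equation}
It follows that every checkpoint up to and including $z_{j+1}$ lies within $2N_{j+1}$ times its level of its anchor. Summing over the levels $\nu_j,\nu_j/2,\dots$ bounds the length of the path between $z_j$ and $z_{j+1}$:
\begin{equation}\label{eq:move}
\norm{z_{j+1}-z_j}_1\le4N_{j+1}\nu_j=32N_j\nu_j .
\end{equation}
By Lemma~\ref{lem:sparsify} and \eqref{eq:stop},
\begin{equation}\label{eq:target}
\norm{v_j}_0\le4609N_j,\qquad\norm{v_j-z_j}_1\le6N_j\nu_j,\qquad L(v_j)\le\ell(z_j)+N_j\nu_j^2/256 .
\end{equation}

Call a point $w$ \emph{$j$-good} if
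\[
\norm{w-z_j}_1\le20N_j\nu_j\qquad\text{and}\qquad L(w)\le\ell(z_j)+N_j\nu_j^2/32 .
\]
The point $v_j$ is $j$-good. For any $j$-good $w$, \eqref{eq:grad}, \eqref{eq:stop} and $\ell(z_j)\le L(x_t)+2\nu_j^2$ give
\[
D(w,x_t)\le2\nu_j^2+N_j\nu_j^2/32+3\nu_j\cdot22N_j\nu_j\le69N_j\nu_j^2 .
\]
By \eqref{eq:smooth} and \eqref{eq:grad}, such a point therefore satisfies
\begin{equation}\label{eq:goodgrad}
\norm{\nabla L(w)}_\infty\le15\sqrt{N_j}\,\nu_j .
\end{equation}

\subsubsection{The induction over bridges}

Let $m_j$ be the number of terms before bridge $j$ is appended, and let $m_J$ be the final number. We claim that for every $j\le J$ the first $m_j$ terms are sorted and $m_j\le60N_j/\eta$. For $j<J$ we claim in addition that their magnitudes are at least $\delta_j$ and that $w_j$ is $j$-good. All of this holds for $j=0$, where the sum is $v_0$ and $m_0\le9218$.

Assume the claim for some $j<J$, and write $N=N_j$ and $\nu=\nu_j$. The bridge uses $\delta\in\{\eta\nu/2,\eta\nu\}$. By \eqref{eq:move}, \eqref{eq:target} and \eqref{eq:goodgrad}, the quantities in Lemma~\ref{lem:bridge} satisfy
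\begin{gather*}
r\le60N/\eta+8\cdot4609N\le61N/\eta,\qquad \norm{v_{j+1}-w_j}_1\le(48+32+20)N\nu,\\
n\le(183+200)N/\eta\le400N/\eta,\qquad g\le15\sqrt{8N}\,\nu\le43\sqrt N\nu .
\end{gather*}
Therefore
\[
\Err\le(86000\sqrt\eta+600000\,\eta)N\nu^2\le N\nu^2/32 .
\]
Both $L(w_j)$ and $L(v_{j+1})$ are at most $\ell(z_j)+N\nu^2/32$. Lemma~\ref{lem:bridge} thus gives
\begin{equation}\label{eq:prefix}
L(P_m\theta)\le\ell(z_j)+N_j\nu_j^2/16\qquad\text{for }m_j\le m\le m_{j+1}.
\end{equation}
The new magnitudes are at most $\delta_j$, so the list stays sorted. Also $m_{j+1}\le460N/\eta\le60N_{j+1}/\eta$.

Suppose that $j+1<J$. If the bridge is exact, its magnitudes are at least $\delta_j/2\ge\delta_{j+1}$, and $w_{j+1}=v_{j+1}$ is $(j+1)$-good. If it is rough, then $\nu_{j+1}=\nu$, its magnitudes equal $\delta_{j+1}$, and
\[
\norm{w_{j+1}-z_{j+1}}_1\le(61+48)N\nu\le20N_{j+1}\nu,\qquad L(w_{j+1})\le\ell(z_{j+1})+N\nu^2/16 .
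\]
So $w_{j+1}$ is again $(j+1)$-good. This completes the induction.

\subsubsection{Conclusion and cost}

Put $C=256\cdot480/\eta$ and let $m\ge C(1+\kappa_ms)$. In particular $m\ge m_0$. If $m_j\le m<m_{j+1}$ for some $j<J$, then
\[
N_j\ge\eta m/480\ge256(1+\kappa_ms).
\]
The checkpoint $z_j$ is $N_j$-active, so \eqref{eq:prefix} and Lemma~\ref{lem:margin} give $L(P_m\theta)\le L(y)+C\,\tail_s(y)^2/m$.

If $m\ge m_J$, then $P_m\theta=v_J$. The last checkpoint $x_T$ has level $2\lambda_T$ and is not $N_J$-active. Hence $\tail_{N_J}(x_T)^2\le2N_J\lambda_T\norm{x_T}_1$. By Lemma~\ref{lem:sparsify} and \eqref{eq:path},
\[
L(v_J)\le F_T(x_T)\le L(y)+\eps\norm{y}_1+\eps^2 .
\]
This proves \eqref{eq:main}.

Now assume $\kappa_d<\infty$. Apply Lemma~\ref{lem:margin} with $y$ the minimizer of $L$, with $s=d$, and with $m$ large, so that $\kappa_m=\kappa_d$. Since $\ell(z)\ge L(y)$, no checkpoint is $N$-active for $N\ge256(1+\kappa_dd)$. Thus $N_J\le8\cdot256(1+\kappa_dd)$ and $m_J\le C(1+\kappa_dd)$. \qed

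\paragraph{Cost.} Suppose that the minimizers of the $F_t$ satisfy $\norm{x}_1\le\tau$. The value $\tau=(L(0)-\inf L)/\lambda_T$ always works. As in \citet{Harchaoui2015}, run Frank-Wolfe on $L(x)+\lambda_th$ over the set $\{(x,h):\norm{x}_1\le h\le\tau\}$. Each step needs one linear minimization over the atoms. By \eqref{eq:smooth}, the curvature constant is at most $4\tau^2$, so the error after $k\ge1$ steps is at most $8\tau^2/(k+2)$ \citep[Theorem~1]{Jaggi2013}. Summing over $t$ gives $O(T+\tau^2/\eps^2)$ steps.

There are then $O(T+\tau/\eps)$ checkpoints, and $N_J=O(1+\tau/\eps)$. The remaining work is one SVD per checkpoint and per bridge, together with an expected $O(N_J)$ evaluations of $L$ and $\nabla L$. Any other convex solver may be used for \eqref{eq:path}.

\subsection{Proofs of the remaining upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:weights}(1)]
Normalize $\beta=M=1$ and apply Theorem~\ref{thm:main} along a sequence $\eps\to0$. The models have at most $C(1+\kappa d)$ terms, of magnitude at most $\norm{v_0}_\infty+\lambda_0$. By \eqref{eq:target}, $L(v_0)\le L(0)+3\lambda_0^2$, so strong convexity bounds $v_0$ uniformly in $\eps$. Pad the lists with zeros to equal length, pass to a convergent subsequence, and delete the zero terms of the limit. The limit is a model. Inequality \eqref{eq:main} passes to the limit for every $s$-sparse $y$ with $s\ge1$ and every $m\ge2C\kappa s$.
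\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:structured}]
Normalize $M=1$. Since every block has at least two entries, every atom $a$ has an orthogonal atom $a'$ in the same block that shares its left or its right singular vector. For $0<c\le\delta$, the two elements
\begin{equation}\label{eq:rotate}
\tfrac c2\,a\pm\sqrt{\delta^2-c^2/4}\;a'
\end{equation}
have rank one and magnitude $\delta$, and they sum to $ca$.

\emph{Optimal sparse solutions.} In this proof let $N_j=2^j$, and let $w_j$ attain $\OPT_{N_j}$. Put
\[
g_j^2=\frac1{N_j}\sum_{l\le N_j}\sigma_l(\nabla L(w_j))^2,\qquad\gamma_i=\min_{0\le j<i}g_j .
\]
Subtracting the $N_{i-1}$ leading SVD terms of $\nabla L(w_{i-1})$ from $w_{i-1}$ gives a point of rank at most $N_i$. By smoothness,
\begin{equation}\label{eq:gain}
L(w_i)\le L(w_{i-1})-N_i\gamma_i^2/4 .
\end{equation}
For $i\ge j$, the difference $w_i-w_j$ has rank at most $2N_i$. Strong convexity and von Neumann's trace inequality give
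\[
0\ge L(w_i)-L(w_j)\ge-\sqrt{2N_i}\,g_j\norm{w_i-w_j}_2+\norm{w_i-w_j}_2^2/(2\kappa).
\]
So $\norm{w_i-w_j}_2\le2\kappa\sqrt{2N_i}\,g_j$. Using this for $i$ and $i+1$, with the index $j$ that attains $\gamma_i$, we get
\begin{equation}\label{eq:dist}
\norm{w_{i+1}-w_i}_2\le7\kappa\sqrt{N_i}\,\gamma_i .
\end{equation}

\emph{The model.} Let $\delta_i=\sqrt\kappa\,\gamma_i$, which is non-increasing in $i$. Let $i_0$ be minimal with $N_{i_0}\ge4\kappa$. Start with the SVD of $w_{i_0}$, and replace each term smaller than $\delta_{i_0}$ by two terms of magnitude $\delta_{i_0}$ using \eqref{eq:rotate}. This takes at most $2N_{i_0}\le16\kappa$ terms. For $i\ge i_0$, stage $i$ leads from $w_i$ to $w_{i+1}$ by terms of magnitude $\delta_i$. We stop at the first $i\ge i_0$ with $\gamma_i=0$. This happens eventually, and then $w_i$ minimizes $L$.

\emph{One stage.} Let $\Delta=w_{i+1}-w_i=\sum_l\sigma_la_l$ be an SVD and put $p(\alpha)=w_i+\alpha\Delta$. By strong convexity,
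\[
L(p(\alpha))\le L(w_i)-\alpha(1-\alpha)\norm{\Delta}_2^2/(2\kappa)\qquad\text{for }\alpha\in[0,1].
\]
Let $R=\lceil10\sqrt\kappa\rceil$ and $\alpha_k=\sin^2(\pi k/(2R))$ for $0\le k\le R$. Fix $k<R$ and let $h=\alpha_{k+1}-\alpha_k$. For both $\alpha\in\{\alpha_k,\alpha_{k+1}\}$,
\[
h=\sin\frac{\pi}{2R}\,\sin\frac{\pi(2k+1)}{2R}\le\frac{\pi}{2R}\Bigl(2\sqrt{\alpha(1-\alpha)}+\frac{\pi}{2R}\Bigr),
\qquad\text{so}\qquad h^2\le\frac{\alpha(1-\alpha)}{\kappa}+\frac1{800\kappa^2}.
\]
Go from $p=p(\alpha_k)$ to $p(\alpha_{k+1})$ along the segments $h\sigma_la_l$, in increasing order of $\ip{\nabla L(p)}{a_l}$. Every point $p+S$ of this polygon has $\norm{S}_2\le h\norm{\Delta}_2$ and $\ip{\nabla L(p)}{S}\le\max\{0,\ip{\nabla L(p)}{h\Delta}\}$. Smoothness, convexity and \eqref{eq:dist} give
\[
L(p+S)\le\max_{\alpha\in\{\alpha_k,\alpha_{k+1}\}}L(p(\alpha))+\frac{h^2\norm{\Delta}_2^2}{2}\le L(w_i)+\frac{\norm{\Delta}_2^2}{1600\kappa^2}\le L(w_i)+\frac{N_i\gamma_i^2}{8}.
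\]
Cut the segments of all $R$ polygons into pieces of length at most $\delta_i$. Since $\norm{\Delta}_0\le3N_i$, at most $3N_iR+\norm{\Delta}_1/\delta_i\le46\sqrt\kappa N_i$ pieces are needed.

Replace each piece by the two terms in \eqref{eq:rotate}. Put first the term whose $a'$-component has non-positive inner product with the gradient at the midpoint of the piece. After this term, the loss exceeds the loss at that midpoint by at most $\delta_i^2/2\le N_i\gamma_i^2/8$. After the second term, we are back on the polygon. By \eqref{eq:gain}, every partial sum in stage $i$ has loss at most $\OPT_{N_{i-1}}$.

\emph{Counting.} At the end of stage $i$ there are at most $200\sqrt\kappa N_i$ terms. Let $s\ge\sqrt\kappa$ and $m\ge400\sqrt\kappa s$. Then $m>16\kappa$. So either $P_m\theta$ minimizes $L$, or $m$ falls in a stage $i$ with $N_{i-1}\ge s$. In both cases $L(P_m\theta)\le\OPT_s$.
\end{proof}

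\begin{proof}[Proof of Proposition~\ref{prop:track}]
Put $\delta_j=b_j/(5R\,2^j)$, so that $2\delta_{j+1}\le\delta_j$. Fix $j$, and let $\Delta=w_{j+1}-w_j=\sum_{i\le r}\sigma_ia_i$ be an SVD, where $r\le5\cdot4^j$. Write $\sigma_i=c_i+k_i\delta_j$ with $c_i\in[\delta_j,2\delta_j)$ and an integer $k_i\ge-1$.

First append the terms $c_ia_i$ in decreasing order. Then append $-\delta_ja_i$ for each $i$ with $k_i=-1$. Finally let $\alpha$ grow from $0$ to $1$, and append $\delta_ja_i$ whenever $\alpha\sigma_i$ reaches $c_i+k\delta_j$ for some $1\le k\le k_i$. The magnitudes are non-increasing, also from one $j$ to the next, and the appended terms sum to $\Delta$.

Take $\alpha=0$ during the first two steps. At all times, the accumulated coefficient of $a_i$ is within $2\delta_j$ of $\alpha\sigma_i$. The distance to the segment is therefore at most $2\delta_j\sqrt r\le b_j/R$. The number of terms is at most $2r+\sqrt r\,b_j/\delta_j\le22R\,4^j$. Summing gives $m_j\le8R\,4^j$.
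\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}(1)]
Normalize $M=1$. Let $w_0=0$, let $w_j$ attain $\OPT_{4^j}$ for $j\ge1$, and put $e_j=L(w_j)-L^\star$. Let $J$ be the first index with $e_J=0$. The distance from $w_j$ to the minimizer is at most $\sqrt{2\kappa e_j}$, so Proposition~\ref{prop:track} applies with $b_j=\sqrt{8\kappa e_j}$. Take $R=\max\{1,7\sqrt{\kappa/\rho}\}$.

Since $\norm{\nabla L}_2^2\le2(L-L^\star)$, the function $\sqrt{L-L^\star}$ is $(1/\sqrt2)$-Lipschitz. It is at most $\sqrt{e_j}$ on $[w_j,w_{j+1}]$, and $e_j$ is non-increasing. Hence, for all $m\ge m_j$,
\[
L(P_m\theta)-L^\star\le(1+2\sqrt\kappa/R)^2e_j\le\rho\,e_j .
\]
Given $s$, choose $j\ge1$ with $s\le4^j\le4s$. Every $m\ge32Rs$ is at least $m_{\min\{j,J\}}$, which gives \eqref{eq:competitive}.
\end{proof}

\subsection{Proofs of the lower bounds}

\begin{proof}[Proof of Proposition~\ref{prop:plain}]
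Let $\sum_{i\le d}a_i$ be an SVD of an element with $d\ge3$ singular values equal to one. Put $v=(d-1)^{-1/2}\sum_{i\ge2}a_i$ and $x^\star=a_1+v$. Let $L$ be the quadratic with minimum $0$ at $x^\star$ whose Hessian is
\[
\begin{pmatrix}p&q\\q&p\end{pmatrix},\qquad p=\frac{\kappa+1}2,\quad q=\frac{\kappa-1}2,
\]
in the orthonormal pair $(a_1,v)$, and the identity on the orthogonal complement. It is $\kappa$-conditioned. Optimizing over multiples of $a_1$ gives $\OPT_1\le(p-q^2/p)/2=\kappa/(2p)$.

Since $\OPT_d=0$, a competitive model sums to $x^\star$. If it is plain, then for $m=\lceil\Lambda\lceil s_0\rceil\rceil$ we have $\norm{P_m\theta-a_1}_2\le\sqrt{m/(d-1)}$. So $L(P_m\theta)\to p/2$ as $d\to\infty$. This contradicts \eqref{eq:competitive} when $\rho<p^2/\kappa$.
\end{proof}

The other two lower bounds use the same loss. Let $e\in\X$ have $n$ singular values equal to one and all others zero. Write $t(x)=\ip{x}{e}/n$ and $x^\perp=x-t(x)e$, and define
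\begin{equation}\label{eq:valley}
L(x)=\frac n2\,(1-t(x))^2+\frac\kappa2\,\norm{x^\perp}_2^2 .
\end{equation}
This loss is $\kappa$-conditioned, with $\OPT_n=L^\star=0$ and $\OPT_s\le L(0)=n/2$ for all $s$. We may replace $s_0$ by $\lceil s_0\rceil$ in \eqref{eq:competitive}, and we read it as an integer in the statements proved below. Given a competitive model, write $y_m=P_m\theta$ and $t_m=t(y_m)$.

\begin{proof}[Proof of Theorem~\ref{thm:approx}(2) and of the lower bound in Theorem~\ref{thm:structured}]
Take $n=2\lceil\Lambda s_0\rceil$. By \eqref{eq:competitive}, $\norm{y_m^\perp}_2\le\sqrt{\rho n/\kappa}$ for all $m\ge n/2$, and this also holds for $m=0$.

Every $\Delta$ of rank at most $n/2$ satisfies $\ip{\Delta}{e}^2\le\norm{\Delta}_1^2\le\frac n2\norm{\Delta}_2^2$. Since $\norm{\Delta}_2^2=n\,t(\Delta)^2+\norm{\Delta^\perp}_2^2$, this implies $n\,t(\Delta)^2\le\norm{\Delta^\perp}_2^2$. Thus $t_m$ changes by at most $2\sqrt{\rho/\kappa}$ between consecutive multiples of $n/2$.

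We have $t_0=0$, while \eqref{eq:competitive} with $s=n$ forces $t_m=1$ at $m=\lceil2\Lambda\rceil n/2$. Hence
\[
1\le2\lceil2\Lambda\rceil\sqrt{\rho/\kappa}\le6\Lambda\sqrt{\rho/\kappa},
\]
a contradiction. The order of the magnitudes was not used. The case $\rho=1$ gives the lower bound in Theorem~\ref{thm:structured}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weights}(2)]
Use \eqref{eq:valley} with $n=d\ge s_0$ and $e=(1,\dots,1)$. The atoms are now the signed coordinate vectors, and $\kappa>1024$. Suppose that $\theta=(c_ia_i)_i$ is $(\Lambda,1)$-competitive from $s_0$ on. Put $m_0=\lceil\Lambda s_0\rceil$ and $m_2=\lceil\Lambda d\rceil$. Then $t_{m_2}=1$.

For $m\ge m_0$, the inequality $L(y_m)\le d/2$ gives $t_m\in[0,2]$ and $\norm{y_m^\perp}_2^2\le2dt_m/\kappa$. Hence
\[
\norm{y_m}_2\le\sqrt d\,(t_m+1/\kappa)\le3\sqrt d .
\]
Since $y_{m_0}$ is $m_0$-sparse, $t_{m_0}\le3\sqrt{m_0/d}$. Each later term has magnitude at most $6\sqrt d$, so it changes $t_m$ by at most $6/\sqrt d$. Take $d$ so large that both bounds are at most $1/\kappa$.

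Let $m_1$ be the first index after $m_0$ with $t_{m_1}\ge2/\kappa$. Then $t_{m_1}\le3/\kappa\le1/2$ and $m_1<m_2$. For $m_0\le m\le m_1$, the increments $u_m=y_m-y_{m_0}$ satisfy
\begin{equation}\label{eq:increments}
\norm{u_m}_2\le B:=8\sqrt d/\kappa,\qquad\text{while}\qquad\norm{u_{m_1}}_1\ge d\,(t_{m_1}-t_{m_0})\ge d/\kappa .
\end{equation}
Let $K_m=\sum_{m_0<i\le m}a_i$ for $m_0<m\le m_1$. Summation by parts gives
\[
K_m=\frac{u_m}{c_m}-\sum_{m_0<i<m}\Bigl(\frac1{c_{i+1}}-\frac1{c_i}\Bigr)u_i .
\]
The magnitudes are non-increasing, so $\norm{K_m}_2\le2B/c_m$. Since $K_m$ is an \emph{integer} vector,
\[
\norm{K_m}_1\le\norm{K_m}_2^2\le4B^2/c_m^2 .
\]
A second summation by parts gives $u_{m_1}=c_{m_1}K_{m_1}+\sum_{m_0<i<m_1}(c_i-c_{i+1})K_i$. Using $(c_i-c_{i+1})/c_i^2\le1/c_{i+1}-1/c_i$, we obtain $\norm{u_{m_1}}_1\le8B^2/c_{m_1}$. Together with \eqref{eq:increments}, this shows $c_{m_1}\le512/\kappa$.

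Every term after the $m_1$-th therefore raises $t_m$ by at most $512/(\kappa d)$. At most $m_2-m_1\le\Lambda d$ such terms must raise it from at most $1/2$ to $1$. Hence $\Lambda\ge\kappa/1024$, a contradiction.
\end{proof}

\end{document}
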